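# Worst-Case Exact Consensus on Generic Deep ReLU Networks Is Not Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Seed–scalar methods such as SeedFlood keep decentralized clients on one model using messages whose size is independent of the model. We ask whether the total communication can also be independent of the model when the updates come from an arbitrary optimizer. For worst-case updates it cannot, and we determine the exponent.

We study fully connected ReLU networks with width $m$, fixed depth at least three, scalar output, inputs in the unit ball and bounded spectral norms. The first two layers must satisfy a mixing condition. It holds with high probability under orthogonal initialization. It also holds for *any* such network with input dimension at least $3m$ after an arbitrarily small fixed Gaussian perturbation. Clients hold updates of Frobenius norm at most $R$ and bounded spectral norm, and must agree on a predictor that matches the averaged model to error $\epsilon$.

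For every $\gamma>0$, every $R$ above a constant and $R/\sqrt m\le\epsilon\le\epsilon_0(\gamma)$, the optimal number of bits per client lies between $m^{1-\gamma}R^2/\epsilon^2$ and $mR^2/\epsilon^2$, up to constants. This holds on every connected graph and for any number of clients. The lower bound allows any generator, decoder and amount of interaction. The upper bound floods one bit per seed. At depth two the cost is only logarithmic in the width.

## 1 Introduction

Clients that share a random generator can describe a model update by a seed and a scalar [2–5]. SeedFlood [1] floods these pairs through a peer-to-peer network, so all clients apply the same updates and reach exact consensus. Each message is tiny. The number of messages is less well understood, since the smoothness constant in the convergence bound of [1] grows with the parameter count. The authors of [1] identify a dimension-free representation for updates from other optimizers as a major goal. They point to the difficulty of searching for a seed that reproduces a given update.

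There are reasons to expect such a representation to exist. Fine-tuning moves the weights a short distance, and a binary classifier outputs one number. A linear predictor of norm $R$ can be sketched to error $\epsilon$ with $O(R^2/\epsilon^2)$ random projections in any dimension. Networks with one hidden layer have similarly short descriptions [12].

We show that this stops at the second hidden layer. The obstacle is a lack of information, so neither a better generator nor an exhaustive seed search removes it. It also requires no specially designed pretrained weights: ordinary random weights have it.

Our contributions are the following. They concern fully connected ReLU networks of fixed depth and bounded spectral norms.

- **The cost of exact consensus.** For mixing networks of depth at least three, and $R,\epsilon$ in the range above, the worst-case cost is $mR^2/\epsilon^2$ up to a factor $m^\gamma$ (Theorem 1).
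- **Hard fine-tuning tasks.** Every such network has classification tasks that an adapter of rank $\max\{r,2\}$ solves with constant margin. No predictor carrying $rm^{1-\gamma}$ bits about the task exceeds 51% accuracy (Theorem 2).
- **First-order updates.** On a specially built network, one SGD step on one example already produces such an update (Proposition 2).
- **A sharp depth threshold.** With one hidden layer, the cost is logarithmic in the width (Proposition 3).

## 2 Background

### 2.1 Seed–scalar communication

Seeded perturbations were used for memory-efficient fine-tuning in [2] and for communication in [3–5]. Ferret [6] and CORE [7] project first-order updates onto shared random directions. Our protocol is a one-bit version of that idea.

Dimension-free guarantees in this area assume that the Hessian of the loss has small trace or effective rank [2, 5, 7, 8]. They do not say whether the architecture and a small update norm suffice. Lower bounds for distributed convex optimization [9] let an adversary design the loss, and so do not address this question either. The number of bits needed to preserve the behavior of an adapter has been studied empirically in [10].

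### 2.2 Short descriptions of networks

The perturbation analysis of Neyshabur, Bhojanapalli and Srebro [11] gives a complexity proportional to $mR^2$ for deep networks. Our upper bound follows the same pattern.

The closest work is by Daniely and Granot [12]. They obtain description lengths logarithmic in the width for one hidden layer, and ask whether this extends to deeper networks. Their decoder may depend on the inputs to be evaluated, and their aim is sample complexity. Our decoder must work without seeing other clients' inputs, and we make no claim about sample complexity. The lower bounds in [12] and in Magen and Shamir [13] use purpose-built Lipschitz maps that do not act coordinatewise. We know of no earlier bound polynomial in the width, at constant norms and accuracy, for scalar-output ReLU networks with random weights.

### 2.3 Communication lower bounds

Our proof draws on several existing ideas. Hypercontractivity gives one-way lower bounds for hidden matching problems [14, 15]. Lemma 2 is a one-way form of the Fourier growth bounds for XOR functions [16, 17], and its random restriction step follows [18]. Hiding a moment-matched distribution behind a linear map comes from statistical query lower bounds [19]. The new step is to let the existing layers of a network compute such a hidden statistic, with constant norms and constant margin.

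## 3 Method

### 3.1 The consensus problem

Let $\sigma$ be the ReLU. A network $\theta=(W_1,\dots,W_L)$ computes

$$N_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad x\in\mathbb R^{m_0},\quad\|x\|\le1 .$$

All hidden layers have width $m$, a multiple of 8, and $W_L$ has one row. We write $\|\cdot\|$ for Euclidean and spectral norms. We assume $\|W_\ell\|\le B$ for all $\ell$, where $B\ge3$. An update $\Delta$ is *admissible* if $\|\Delta_\ell\|_F\le R$ and $\|\Delta_\ell\|\le2B$ for all $\ell$.

There are $n\ge2$ clients on a connected graph. They know $\theta$ and the graph, and they have unlimited shared randomness and computation. Client $i$ holds an admissible update $\Delta^{(i)}$, and $\bar\Delta$ is the average of these updates. A protocol is *$\epsilon$-accurate* if all clients output the same function $\hat N$ and

$$\mathbb E\big(\hat N(x)-N_{\theta+\bar\Delta}(x)\big)^2\le\epsilon^2$$

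for all admissible updates and every $\|x\|\le1$. The function $\hat N$ need not be a network.

A protocol has *cost* $k$ if each client receives at most $k$ bits. Precisely, given its own input and random bits, shared and private, its received transcript takes at most $2^k$ values. Let $\mathsf C(\theta,R,\epsilon)$ be the least cost of an $\epsilon$-accurate protocol.

### 3.2 Flooding one bit per seed

For each layer $\ell$ and each $j=1,\dots,k$, independently:

1. The shared randomness selects a uniform client $i$ and a standard Gaussian matrix $Z_{\ell j}$ with the shape of $W_\ell$.
2. Client $i$ computes the sign of $\langle\Delta^{(i)}_\ell,Z_{\ell j}\rangle$ and flips it with probability $\frac12(1-\|\Delta_\ell^{(i)}\|_F/R)$. Call the result $\alpha_{\ell j}$.
3. This bit is flooded along a spanning tree on a public schedule.

Every client then outputs $N_{\theta+\hat\Delta}$, where

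$$\hat\Delta_\ell=\frac{R\sqrt{\pi/2}}{k}\sum_{j=1}^k\alpha_{\ell j}Z_{\ell j}.$$

The cost is at most $Lk$, and the protocol involves no search over seeds.

### 3.3 Mixing networks

Put $p=m/2$, $q=m/8$ and $\mu=(\log m)/\sqrt m$. Let $V$ be the top-left $q\times p$ block of $W_2$.

**Definition 1.** A network of depth at least three with $\|W_\ell\|\le B$ is *$(B,\kappa)$-mixing* if:

1. $W_1$ has a right inverse $W_1^\dagger$ with $\|W_1^\dagger\|\le\kappa$;
2. $V$ has a right inverse $U$ with $\|U\|\le\kappa$ and $\max_{i,a}|U_{ia}|\le\mu$.

**Proposition 1 (Mixing is generic).** Each statement holds with probability $1-o(1)$ as $m\to\infty$.

(a) Fix $\rho\in(0,1]$ and $B_0\ge0$. Take any network with $L\ge3$, $m_0\ge3m$ and spectral norms at most $B_0$. Add independent $\mathcal N(0,\rho^2/m_0)$ noise to the entries of $W_1$, and independent $\mathcal N(0,\rho^2/m)$ noise to those of $W_2$. The result is $(B_0+3,5/\rho)$-mixing.

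(b) If $L\ge3$, $W_1$ is orthogonal, $W_2$ is Haar orthogonal and the other layers have norm at most $B$, the network is $(B,5)$-mixing.

Gaussian initialization is the case of (a) in which the first two layers start at zero.

### 3.4 Hiding a label from the decoder

The hard tasks depend on an odd integer $t\ge5$ and constants $\eta,\lambda\in(0,1]$, chosen in Appendix C. Let $P_t$ be the Legendre polynomial of degree $t$. For $c\in\{\pm1\}$, let $\nu_c$ have density $\frac12(1+\frac c2P_t)$ on $[-1,1]$. Both densities take values in $[\frac14,\frac34]$. Their moments of order below $t$ equal those of the uniform law.

Fix an odd smooth function $\psi$ with $0\le\psi'\le1$, equal to the identity on $[-\frac14,\frac14]$ and constant on $[\frac12,\infty)$. For $s\in[-1,1]^q$, define coordinatewise

$$\zeta(s)=\psi(\eta Us)\in[-\tfrac12,\tfrac12]^p .$$

A task is indexed by $Y=(y_1,\dots,y_r)\in\{\pm1\}^{p\times r}$, where $r\le m/4$. An example $(x,c)\sim\mathcal D_Y$ is drawn as follows.

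1. Draw a uniform label $c\in\{\pm1\}$, a uniform address $j\in[r]$, and $s\sim\nu_c^{\otimes q}$.
2. Draw $z\in\{\pm1\}^p$ with independent coordinates and mean $\zeta(s)$. Let $b=y_j\odot z$ be the entrywise product.
3. Set

$$x=\frac{W_1^\dagger\xi}{2\kappa},\qquad \xi=\frac{\lambda}{\sqrt m}(b,0)-e_{p+j}+e_m\in\mathbb R^m .$$

Here $(b,0)$ is $b$ padded with zeros. Since $\|\xi\|\le2$, we have $\|x\|\le1$.

A network whose first layer stores $y_j$ can partly remove the mask from $b$. Its second layer then applies $V$, which undoes $U$ and exposes a noisy copy of $s$. A decoder with little information about $y_j$ cannot do this, because the first $t-1$ moments of $s$ carry no signal.

## 4 Theoretical Analysis

**Setup.** Fix $L\ge3$, $B\ge3$, $\kappa\ge1$ and $\gamma\in(0,1)$. All constants, including the threshold for "large $m$", depend only on these four numbers. Proofs are in Appendices A–D.

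**Theorem 1 (Cost of exact consensus).** There are $C,\epsilon_0>0$ such that the following holds for all large $m$. For every $(B,\kappa)$-mixing network, every connected graph on $n\ge2$ clients, every $R\ge2B$ and every $\epsilon$ with $R/\sqrt m\le\epsilon\le\epsilon_0$,

$$\frac1C\,m^{1-\gamma}\,\frac{R^2}{\epsilon^2}\;\le\;\mathsf C(\theta,R,\epsilon)\;\le\;C\,m\,\frac{R^2}{\epsilon^2}.$$

The upper bound is attained by the protocol of Section 3.2 and does not need mixing.

Topology and the number of clients drop out of both bounds, but the model size does not. When $m_0=O(m)$, the network has $d=\Theta(m^2)$ parameters. The cost is then nearly $\sqrt d$ for constant $R$ and $\epsilon$, and nearly $d$ when $R/\epsilon=\sqrt m$. Gaussian seeds are optimal up to the factor $m^\gamma$ throughout this range.

The lower bound comes from a stronger statement about learning.

**Theorem 2 (Hard tasks).** There are $t,\eta$, $\lambda_0\in(0,1]$ and $\delta>0$ such that the following holds for all large $m$. Take any $(B,\kappa)$-mixing network $\theta$, any $1\le r\le m/4$ and any $0<\lambda\le\lambda_0$. Let $Y$ be uniform and $(x,c)\sim\mathcal D_Y$. There are updates $\Delta^Y$ with these properties.

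(a) *Small update.* For $\ell\ge2$, $\Delta^Y_\ell$ does not depend on $Y$, has rank at most two, and has Frobenius norm at most $2B$. The matrix $\Delta^Y_1$ has rank at most $r$ and Frobenius norm at most $B\lambda\sqrt r$. With probability at least $0.99$, $\|\Delta_1^Y\|\le B$.

(b) *The update solves the task.* $\Pr[c\,N_{\theta+\Delta^Y}(x)\ge\delta\lambda]\ge0.99$.

(c) *No short message does.* Let $M$ be any random classifier that is independent of $(x,c)$ given $Y$. If the mutual information $I(M;Y)$ is at most $rm^{1-\gamma}$ bits, then $\Pr[M(x)=c]\le0.51$.

Thus a rank-$r$ LoRA adapter [20] can carry nearly as many indispensable bits as it has parameters. Part (c) constrains every training algorithm, whether or not it imitates a given update.

**Corollary 1 (Training).** In Theorem 2, let one client hold no data. Let the others jointly hold at least $rm$ independent examples from $\mathcal D_Y$, and even know $Y$. If the first client receives at most $rm^{1-\gamma}$ bits, its output has expected accuracy at most $0.52$ on those training examples.

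Hard updates can also come directly from a first-order optimizer.

**Proposition 2 (One gradient step).** For all large $m$ there is a depth-three network with bounded spectral norms, together with examples $(x_Y,+1)$, that has the following property. Take one constant-size gradient step, in all layers, on the hinge loss of $(x_Y,+1)$. The step has bounded Frobenius norm. The resulting network classifies a task $\mathcal D_Y$ of Theorem 2, with $r=1$, at constant margin with probability at least $0.98$ over $Y$ and the test example.

By Theorem 2(c), a zeroth-order method that sees only fixed-precision loss values needs $\Omega(m^{1-\gamma})$ evaluations to match that step.

Finally, depth three is necessary for Theorem 1.

**Proposition 3 (Depth two).** If $L=2$, $R\ge2B$ and $\epsilon\le1$, then for every network and every connected graph,

$$\mathsf C(\theta,R,\epsilon)\le C_B\,(R/\epsilon)^6\log(mm_0R/\epsilon).$$

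## 5 Limitation

**Worst-case tasks.** The weights are generic, but the data and updates are adversarial. Natural tasks may be far cheaper, and nothing here contradicts the theorem or experiments of [1]. We report no experiments.

**Architecture.** We treat fully connected ReLU networks. Attention and normalization layers are not covered. The first layer must have a bounded right inverse, which is why Proposition 1(a) assumes a wide input. The network in Proposition 2 is specially built.

**Remaining gaps.** The factor $m^\gamma$ remains, and our $\epsilon_0$ shrinks quickly with $\gamma$. The upper bound covers one averaging of given updates. It does not bound the number of averaging steps that training needs.

## 6 Conclusion

Seeds make each message independent of the model size. For mixing ReLU networks of depth at least three, no representation can do the same for the total communication on all small updates. The worst-case cost is nearly linear in the width, and flooding one bit per Gaussian seed essentially attains it. Dimension-free guarantees for these networks therefore need assumptions on the data or the updates beyond small norm and low rank.

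## References

[1] J. Kim, D. Lee, N. Lee. SeedFlood: A step toward scalable decentralized fine-tuning of LLMs. arXiv:2602.18181, 2026.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[3] E. Zelikman et al. Just one byte (per gradient). arXiv preprint, 2023.

[4] Z. Qin et al. Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes. ICML, 2024.

[5] Z. Li et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. ICLR, 2025.

[6] Y. Shu et al. Ferret: Federated full-parameter tuning at scale for large language models. ICML, 2025.

[7] P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

[8] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

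[9] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[10] J. David, P. Caillon, A. Allauzen. The behavioral rate of fine-tuning: Compression as a measure of useful information. arXiv:2611.06598, 2026.

[11] B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.

[12] A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024.

[13] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.

[14] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.

[15] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA, 2011.

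[16] U. Girish, R. Raz, A. Tal. Quantum versus randomized communication complexity, with efficient players. ITCS, 2021.

[17] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.

[18] E. Chattopadhyay, P. Hatami, K. Hosseini, S. Lovett. Pseudorandom generators from polarizing random walks. Theory of Computing, 2019.

[19] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[20] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

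## Appendix A. Upper Bounds

### A.1 Upper bound in Theorem 1

If $\|D\|_F=1$ and $Z$ is standard Gaussian, then $\mathbb E[\operatorname{sign}\langle D,Z\rangle\,Z]=\sqrt{2/\pi}\,D$. Hence $E_\ell=\hat\Delta_\ell-\bar\Delta_\ell$ has mean zero. It is an average of $k$ independent terms, so for every fixed $v$,

$$\mathbb E\|E_\ell v\|^2\le\frac{\pi R^2}{2k}\,\mathbb E\|Z_{\ell1}v\|^2\le\omega^2\|v\|^2,\qquad\omega^2:=\frac{\pi mR^2}{2k}.$$

Fix $x$. Let $h_\ell$ and $\hat h_\ell$ be the outputs of layer $\ell$ under $\theta+\bar\Delta$ and $\theta+\hat\Delta$. Put $d_\ell=(\mathbb E\|\hat h_\ell-h_\ell\|^2)^{1/2}$, with $d_0=0$. We have $\|W_\ell+\bar\Delta_\ell\|\le3B$, and $E_\ell$ is independent of $\hat h_{\ell-1}$. Therefore

$$d_\ell\le3B\,d_{\ell-1}+\omega\big((3B)^{\ell-1}+d_{\ell-1}\big).$$

By induction, $d_L\le(3B+\omega)^L-(3B)^L$. This is at most $\epsilon$ when $\omega\le\epsilon/(3L(3B)^{L-1})$ and $\epsilon\le1$. So $k=O(mR^2/\epsilon^2)$ suffices. ∎

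### A.2 Proof of Proposition 3

The proof combines neuron sampling with sketching, in the spirit of [12]. Constants here depend only on $B$.

Sample $k$ clients with replacement, and let $\tilde\Delta$ be the average of their updates. Then $\mathbb E\|\tilde\Delta_\ell-\bar\Delta_\ell\|_F^2\le R^2/k$. Replacing $\bar\Delta$ by $\tilde\Delta$ therefore costs mean squared error $O(R^2/k)$. Condition on this sample.

Let $u$ be the updated last layer, so $\|u\|\le3B$. Let $w_j$ and $d_j$ be the rows of $W_1$ and $\tilde\Delta_1$. With $\phi_j(v)=\sigma(\langle w_j,x\rangle+v)-\sigma(\langle w_j,x\rangle)$,

$$N_{\theta+\tilde\Delta}(x)=\langle u,\sigma(W_1x)\rangle+\sum_ju_j\,\phi_j(\langle d_j,x\rangle).$$

Each sampled client forms a distribution on $[m]$. It is the equal mixture of the uniform law and the law proportional to the squared row norms of its first-layer update; if that update is zero, it is uniform. Let $\pi$ be the average of these distributions. By Jensen's inequality, $\pi_j\ge\max\{1/(2m),\|d_j\|^2/(2R^2)\}$. Hence

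$$\sum_ju_j^2\|d_j\|^2/\pi_j\le18B^2R^2.\tag{1}$$

Draw $j_1,\dots,j_k$ independently from $\pi$, each by letting a random sampled client draw and flood it. For a vector $v$, define its sketch $\hat v=\frac1k\sum_{a=1}^k\langle v,z_a\rangle z_a$, where the $z_a$ are shared random sign vectors. The sketch satisfies $\mathbb E\langle\hat v-v,v'\rangle^2\le2\|v\|^2\|v'\|^2/k$. Output

$$\hat N(x)=\langle\hat u,\sigma(W_1x)\rangle+\frac1k\sum_{a=1}^k\frac{u_{j_a}}{\pi_{j_a}}\,\phi_{j_a}(\langle\hat d_{j_a},x\rangle).$$

Sketching $u$ gives mean squared error $O(1/k)$. Each $\phi_j$ is 1-Lipschitz and vanishes at zero. By (1), sampling the neurons gives error $O(R^2/k)$. By Jensen's inequality and (1), so does sketching their rows. Take $k=O(R^2/\epsilon^2)$.

The output depends on $O(k^2)$ numbers: the $\pi_{j_a}$, the $u_{j_a}$ and the projections. Each is an average over the sampled clients, who flood their $O(k^3)$ contributions. These numbers are polynomially bounded, and $\pi_j\ge1/(2m)$. So $O(\log(mm_0R/\epsilon))$ bits per number keep the rounding error below $\epsilon/2$. ∎

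## Appendix B. Proof of Proposition 1

We use the following fact [24]. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+v$ of $\sqrt b$, with probability at least $1-2e^{-v^2/2}$. Take $v=0.01\sqrt m$. The claims below hold with probability $1-o(1)$.

**(a)** Both perturbations have norm at most 3.

Let the columns of $Q_1$ be an orthonormal basis of the kernel of the unperturbed first layer. There are at least $m_0-m$ of them. The matrix $W_1Q_1$ is centered Gaussian, and its least singular value is at least

$$\rho\,(\sqrt{m_0-m}-1.01\sqrt m)/\sqrt{m_0}\ge\rho/5 .$$

So $Q_1(W_1Q_1)^+$ is the required right inverse, where $+$ denotes the pseudoinverse.

Likewise, let $Q$ span the kernel of the unperturbed block $V$. It has at least $3m/8$ columns. The matrix $VQ$ is centered Gaussian, with least singular value at least $\rho(\sqrt{3/8}-\sqrt{1/8}-0.01)\ge\rho/5$. Put $U=Q(VQ)^+$.

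Each column of $(VQ)^+$ has a rotation-invariant law and norm at most $5/\rho$. Each row of $Q$ has norm at most one. Concentration on the sphere and a union bound give $|U_{ia}|=O(\rho^{-1}\sqrt{\log m/m})\le\mu$.

**(b)** The first $q$ rows of $W_2$ have the law of $(GG^\top)^{-1/2}G$, where $G$ is a $q\times m$ Gaussian matrix. Thus the least singular value of $V$ is at least

$$\frac{\sqrt{1/2}-\sqrt{1/8}-0.01}{1+\sqrt{1/8}+0.01}\ge\frac15 .$$

The law of $V$ is invariant under right rotations. So the columns of $U=V^+$ are rotation invariant, and the entry bound follows as in (a). ∎

## Appendix C. Proof of Theorem 2

Fix an odd integer $t>4/\gamma$. Write $\mathbb E_c$ for expectation given the label $c$, with $Y$ uniform. We use four standard facts.

- **Hypercontractivity** [21]. For $f$ on a Boolean cube and $1<\alpha\le2$, we have $\sum_{|S|=l}\hat f(S)^2\le(\alpha-1)^{-l}\|f\|_\alpha^2$.
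- **Convex Poincaré inequality** [22]. A convex $K$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $K^2$.
- **Poincaré inequality** [23]. Under a product of densities on $[-1,1]$ with values in $[\frac14,\frac34]$, we have $\operatorname{Var}\Phi\le C\,\mathbb E\|\nabla\Phi\|^2$ with $C$ absolute.
- **Random sign matrices** [24]. There is an absolute $C_0$ with $\Pr[\|Y\|\le C_0\sqrt m]\ge0.99$.

### C.1 Two lemmas

For a smooth function $F:[-\frac12,\frac12]^p\to\mathbb C$, define

$$D_l(F)=\sup_\zeta\sum_{i_1,\dots,i_l}|\partial_{i_1}\cdots\partial_{i_l}F(\zeta)| .$$

**Lemma 1 (Replacement).** For every $\eta\le1$,

$$|\mathbb E_+F(\zeta(s))-\mathbb E_-F(\zeta(s))|\le C_t\,m\,\mu^t\max_{1\le l\le t}D_l(F).$$

*Proof.* Let $\Phi(s)=F(\zeta(s))$. Since $|U_{ia}|\le\mu$, we have $|\partial_{s_a}^k\zeta_i|\le C_t\mu^k$ for $1\le k\le t$. The chain rule gives

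$$\partial_{s_a}^t\Phi=\sum_{\{A_1,\dots,A_l\}}\ \sum_{i_1,\dots,i_l}(\partial_{i_1}\cdots\partial_{i_l}F)\prod_{k=1}^l\partial_{s_a}^{|A_k|}\zeta_{i_k},$$

where the outer sum runs over partitions of $[t]$. Hence $|\partial_{s_a}^t\Phi|\le C_t\mu^t\max_lD_l(F)$.

Change the law of $s_a$ from $\nu_+$ to $\nu_-$, one coordinate at a time. Expand $\Phi$ in $s_a$ around zero. The terms of degree below $t$ have equal expectations under the two laws. So each of the $q$ changes costs at most $2\sup|\partial_{s_a}^t\Phi|/t!$. ∎

**Lemma 2 (Derivatives of a decoder).** Let $K\ge1$. Let $f:\{\pm1\}^p\to[0,e^K]$ have mean at most one, and let $g:\{\pm1\}^p\to[-1,1]$. Let $F$ be the multilinear extension of $z\mapsto\mathbb E_y[f(y)g(y\odot z)]$, with $y$ uniform. Then

$$D_l(F)\le e\,l!\,(4K)^{l/2}.$$

*Proof.* Fix $\zeta\in[-\frac12,\frac12]^p$. Draw independent variables $\varrho_i$. Each is zero with probability $\frac12$, and otherwise is a sign with mean $2\zeta_i$. Let $A=\{i:\varrho_i=0\}$.

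For $|S|=l$, the derivative $\partial_SF$ is multilinear and does not depend on the coordinates in $S$. Therefore

$$\partial_SF(\zeta)=\mathbb E\,\partial_SF(\varrho)=2^l\,\mathbb E\big[\mathbf 1\{S\subseteq A\}\,\partial_SF(\varrho)\big].$$

Fix $\varrho$. For a sign vector $v$ indexed by the complement of $A$, let $f_v$ and $g_v$ denote the restrictions to the cube on $A$. For $S\subseteq A$, the convolution formula gives

$$\partial_SF(\varrho)=\mathbb E_v\big[\widehat{f_v}(S)\,\widehat{g_{v\odot\varrho}}(S)\big].$$

Take $\alpha=1+1/K$. Apply Cauchy–Schwarz, Parseval's identity for $g$, hypercontractivity for $f$, and then Jensen's inequality:

$$\sum_{S\subseteq A,\,|S|=l}|\partial_SF(\varrho)|\le K^{l/2}\,\mathbb E_v\|f_v\|_\alpha\le K^{l/2}\|f\|_\alpha\le eK^{l/2}.$$

The last step uses $f^\alpha\le ef$. Derivatives with a repeated index vanish, and each set $S$ has $l!$ orderings. ∎

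### C.2 No short message solves the task

We prove (c). Only the values of $M$ on the finitely many task inputs matter, so we may treat $M$ as discrete.

Condition on $M$ and on the address $j$. Let $g(b)\in\{\pm1\}$ be the prediction on the input built from $(j,b)$. Let $f$ be the conditional density of $y_j$ with respect to the uniform law. The columns of $Y$ are independent, so in nats

$$\mathbb E_{M,j}\,\mathbb E_y[f\ln f]=\frac1r\sum_jI(M;y_j)\le\frac{I(M;Y)}r\le m^{1-\gamma}.$$

Set $K=m^{1-\gamma/2}$ and $f'=f\,\mathbf 1\{f\le e^K\}$. Since $f\ln f\ge-1$ everywhere,

$$\mathbb E_y[f-f']\le\frac{\mathbb E_y[f\ln f]+1}{K}.$$

Let $F$ be the function of Lemma 2 for the pair $(f',g)$. The variables $(c,s,z)$ are independent of $(M,Y,j)$. So the contribution of $f'$ to the correlation with the label is $\frac12(\mathbb E_+-\mathbb E_-)F(\zeta(s))$. Lemmas 1 and 2 give

$$\mathbb E[c\,M(x)]\le\frac{m^{1-\gamma}+1}{K}+C\,m\,\mu^tK^{t/2}\le2m^{-\gamma/2}+C(\log m)^t\,m^{1-\gamma t/4}.$$

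This tends to zero because $t>4/\gamma$. ∎

### C.3 One layer of ReLUs reads the label

Define

$$h=\tfrac12\sigma(y_j+b)\in\{0,1\}^p,\qquad T=V(h-\tfrac14\mathbf 1).$$

We have $h_i=1$ exactly when $(y_j)_i=z_i=1$. Given $s$, the $h_i$ are therefore independent Bernoulli variables with means $\bar h_i=(1+\zeta_i)/4\in[\frac18,\frac38]$. Also $\|T\|^2\le4B^2q$ always.

**Lemma 3 (Readout).** There are constants $\eta\in(0,1]$ and $H,\delta_2>0$ such that the following holds for large $m$. There are signs $u_a$, thresholds $|\beta_a|\le H+1$ and a number $|\tau|\le2B+H+1$ for which

$$G(h)=\frac1q\sum_{a=1}^qu_a\,\sigma(T_a-\beta_a)$$

satisfies $\Pr[c\,(G-\tau)\ge\delta_2]\ge1-O(1/m)$.

*Proof.* **Step 1: the clipping error is exponentially small.** Put $\chi=\zeta(s)-\eta Us$. Since $VU=I$,

$$\mathbb E[T\mid s]=\tfrac14(\eta s+V\chi).$$

The variable $X=\eta(Us)_i$ is a weighted sum of independent centered variables in $[-1,1]$, with weight vector of norm at most $\eta\kappa$. We have $|\chi_i|\le|X|\,\mathbf 1\{|X|>\frac14\}$. Hoeffding's inequality and Cauchy–Schwarz give $\mathbb E_c\chi_i^2\le Ce^{-1/(64\kappa^2\eta^2)}$. Consequently

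$$\frac1q\sum_a\mathbb E_c|(V\chi)_a|\le Ce^{-1/(128\kappa^2\eta^2)},\tag{2}$$

with $C$ independent of $\eta$.

**Step 2: the laws of $T_a$ depend on the label.** Write $v_i=V_{ai}/B$, so that $\sum_iv_i^2\le1$. Then

$$\mathbb E[e^{\mathrm iT_a/B}\mid s]=e^{\mathrm i(\eta s_a+(V\chi)_a)/(4B)}\,\varphi_a(\zeta(s)),$$

where

$$\varphi_a(\zeta)=\prod_i\Big[(1-\bar h_i)e^{-\mathrm iv_i\bar h_i}+\bar h_ie^{\mathrm iv_i(1-\bar h_i)}\Big].$$

This is the characteristic function at 1 of a centered variable with variance at most $\frac14$. Hence $\operatorname{Re}\varphi_a\ge\frac78$.

Each factor has modulus at most one. It equals $1+v_i^2J(v_i,\bar h_i)$ for a fixed entire function $J$. Its derivatives in $\zeta_i$ of orders $1,\dots,t$ are therefore at most $Cv_i^2$. Group the index tuples in $D_l$ by their pattern of repetitions and use $\sum_iv_i^2\le1$. This gives $D_l(\varphi_a)\le C$ for $l\le t$.

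Setting $s_a=0$ moves each $\zeta_i$ by at most $\mu$, so it changes $\varphi_a$ by $O(\mu)$. The resulting variable is independent of $s_a$ given $c$. By Lemma 1, $\mathbb E_-\varphi_a=\mathbb E_+\varphi_a+o(1)$. Thus, uniformly in $a$,

$$\Big|\mathbb E_ce^{\mathrm iT_a/B}-\hat\nu_c\big(\tfrac{\eta}{4B}\big)\,\mathbb E_+\varphi_a\Big|\le\mathbb E_c|(V\chi)_a|+o(1),$$

where $\hat\nu_c$ is the characteristic function of $\nu_c$.

We have

$$\hat\nu_+(v)-\hat\nu_-(v)=\tfrac12\int_{-1}^1e^{\mathrm ivw}P_t(w)\,dw .$$

This has a zero of order exactly $t$ at $v=0$, because $w^t$ is the first monomial not orthogonal to $P_t$. The signal is therefore of order $\eta^t$, while the error (2) is exponentially small in $1/\eta^2$. Fix $\eta$ small enough. Then for some constant $\delta_1>0$ and all large $m$,

$$\frac1q\sum_a\big|(\mathbb E_+-\mathbb E_-)e^{\mathrm iT_a/B}\big|\ge\delta_1 .\tag{3}$$

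**Step 3: one ReLU per coordinate suffices.** Choose $H$ with $8B^2/H^2\le\delta_1/2$. Let $\phi(v)$ be $e^{\mathrm iv/B}$ times a smooth $[0,1]$-valued cutoff, equal to one on $[-H,H]$ and zero outside $[-H-1,H+1]$.

Since $\|T\|^2\le4B^2q$, at most a fraction $4B^2/H^2$ of the coordinates have $|T_a|>H$. So (3) holds with $\phi(T_a)$ in place of the exponential and $\delta_1/2$ in place of $\delta_1$.

Now use $\phi(v)=\int\phi''(\beta)\,\sigma(v-\beta)\,d\beta$. Let $\beta_a$ maximize $|(\mathbb E_+-\mathbb E_-)\sigma(T_a-\beta)|$ over $|\beta|\le H+1$, and let $u_a$ be the sign of that difference. Then

$$\mathbb E_+G-\mathbb E_-G\ge\frac{\delta_1}{2\|\phi''\|_{L^1}}=:4\delta_2 .$$

Let $\tau$ be the midpoint of the two means. Its bound follows from $|G|\le2B+H+1$.

**Step 4: concentration.** The function $G$ is a difference of two convex functions of $h$, each $B/\sqrt q$-Lipschitz. Hence $\operatorname{Var}(G\mid s)\le4B^2/q$.

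Let $\bar G(\bar h)$ be the mean of $G$ under independent Bernoulli variables with means $\bar h$. Then $\partial_i\bar G=\operatorname{Cov}(G,h_i)/\operatorname{Var}h_i$. Bessel's inequality gives

$$\sum_i\operatorname{Var}(h_i)\,(\partial_i\bar G)^2\le\operatorname{Var}(G\mid s).$$

Since $\operatorname{Var}h_i\ge7/64$, we get $\|\nabla\bar G\|^2=O(1/m)$. The map $s\mapsto\bar h$ is $\kappa$-Lipschitz. The Poincaré inequality for $\nu_c^{\otimes q}$ then gives $\operatorname{Var}(\mathbb E[G\mid s]\mid c)=O(1/m)$.

Thus $\operatorname{Var}(G\mid c)=O(1/m)$, and Chebyshev's inequality finishes the proof. ∎

### C.4 Building the update

We prove (a) and (b). Set $\lambda_0=\min\{1/C_0,\,1/(2B+H+1)\}$.

**First layer.** Let

$$\Delta_1^Y=-\frac{\lambda}{\sqrt m}\sum_{j=1}^r(y_j,0)\,e_{p+j}^\top W_1 .$$

This matrix has rank at most $r$ and Frobenius norm at most $B\lambda\sqrt r$. Its spectral norm is at most $B\lambda\|Y\|/\sqrt m$, which is at most $B$ with probability at least $0.99$.

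On a task input, $W_1x=\xi/(2\kappa)$. So the updated first layer outputs

$$\frac1{2\kappa}\,\sigma\Big(\frac\lambda{\sqrt m}(b+y_j,0)-e_{p+j}+e_m\Big)=\frac1{2\kappa}\Big(\frac{2\lambda}{\sqrt m}(h,0)+e_m\Big).$$

**Second layer.** For $a\le q$, overwrite the entry $(a,m)$ of $W_2$ by

$$-\frac{2\lambda}{\sqrt m}\Big(\tfrac14(V\mathbf 1)_a+\beta_a\Big).$$

Together these entries have norm at most $\lambda(B+H+1)\le1$. Overwrite row $m$ by $e_m^\top$. Neuron $a\le q$ now outputs $\frac{\lambda}{\kappa\sqrt m}\sigma(T_a-\beta_a)$, and neuron $m$ outputs $1/(2\kappa)$.

**Readout.** Let $w=\frac1{\sqrt m}(u,0)-\frac{\lambda\tau}4e_m$, so that $\|w\|\le1$. Its inner product with the output of the second layer is

$$\frac{\lambda}{8\kappa}\,(G-\tau).$$

If $L=3$, replace $W_3$ by $w^\top$. Otherwise make three changes:

- Replace the first two rows of $W_3$ by $w^\top$ and $-w^\top$.
- Replace the first two rows of each later hidden layer by $e_1^\top$ and $e_2^\top$.
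- Replace $W_L$ by $(e_1-e_2)^\top$.

In both cases the network outputs $\frac\lambda{8\kappa}(G-\tau)$. For $\ell\ge2$, the change to layer $\ell$ does not depend on $Y$. It has rank at most two and Frobenius norm at most $\sqrt2(B+1)\le2B$. Lemma 3 gives (b) with $\delta=\delta_2/(8\kappa)$. ∎

## Appendix D. Consequences of Theorem 2

### D.1 Lower bound in Theorem 1

Set $\epsilon_0=\min\{1,\delta\lambda_0/10\}$, and take

$$\lambda=\frac{10\epsilon}\delta,\qquad r=\min\Big\{\Big\lfloor\frac{R^2}{4B^2\lambda^2}\Big\rfloor,\ \frac m4\Big\}.$$

Since $R\ge2B$ and $\lambda\le1$, we have $r\ge1$. Since $R^2/\epsilon^2\le m$, we have $r\ge R^2/(C\epsilon^2)$.

Fix any client. In the layers $\ell\ge2$, give every client $\Delta^Y_\ell$. In the first layer, give the fixed client zero and all others $\frac n{n-1}\Delta_1^Y$. If $\|\Delta_1^Y\|>B$, give everyone zero in the first layer instead. All these updates are admissible, and $\bar\Delta=\Delta^Y$ with probability at least $0.99$.

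For an $\epsilon$-accurate protocol, Markov's inequality gives

$$\Pr\big[|\hat N(x)-N_{\theta+\bar\Delta}(x)|\ge\delta\lambda\big]\le0.01 .$$

By Theorem 2(b), the classifier $M=\operatorname{sign}\hat N$ has accuracy at least $0.97$.

The fixed client's input and random bits are independent of $Y$. If it receives at most $k$ bits, then $I(M;Y)\le k$. Theorem 2(c) forces $k>rm^{1-\gamma}$. ∎

### D.2 Proof of Corollary 1

Let $k=rm^{1-\gamma}$. As in D.1, the output has accuracy at most $0.51$ on a fresh example.

Condition on $Y$ and on the receiving client's random bits. Its output then belongs to a set of at most $2^k$ classifiers, and this set does not depend on the training examples. Hoeffding's maximal inequality bounds the expected excess of training accuracy over test accuracy by $\sqrt{k\ln2/(2rm)}=o(1)$. ∎

### D.3 Proof of Proposition 2

Take a $(3,5)$-mixing network with $L=3$ and $W_1=I$, which exists by Proposition 1(b). Put $\kappa=5$, $r=1$, $\lambda=\lambda_0$ and $y=y_1$.

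Apply the updates of Appendix C.4 to layers two and three. Then set to zero every entry of $W_2$ outside $V$, the entries $(a,m)$ with $a\le q$, and the entry $(m,m)$. The computation in C.4 is unaffected. Make three further changes, none of which depends on $y$:

1. Set $W_1=I-\frac\lambda{\sqrt m}(\mathbf 1,0)e_m^\top$, where $\mathbf 1\in\mathbb R^p$.
2. In column $m-1$ of $W_2$, put $-1/\sqrt m$ in the rows $a\le q$ and $-1$ in row $m$.
3. Set row $m-1$ of $W_2$ to $\frac1{\sqrt m}(\mathbf 1,0)-e_m$, and give that neuron output weight one.

All spectral norms remain bounded. For a small $\omega>0$, define

$$x_Y=\tfrac12(e_{m-1}-e_{p+1})+\omega\big((y,0)-e_m\big).$$

Assume $y\ne-\mathbf 1$, which fails with probability $2^{-p}$. On $x_Y$, a first-layer neuron $i\le p$ is active exactly when $y_i=1$. In the second layer, change 2 switches off the neurons $a\le q$ and the neuron $m$. Only neuron $m-1$ is active. The network output is $O(\omega)$, so the hinge loss has gradient $-\nabla N$.

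As $\omega\to0$ with $m$ fixed,

$$\nabla_{W_1}N\to\frac{(y+\mathbf 1,0)}{4\sqrt m}(e_{m-1}-e_{p+1})^\top,\qquad\nabla_{W_2}N\to\tfrac12e_{m-1}e_{m-1}^\top,\qquad\nabla_{W_3}N\to0 .$$

These have bounded Frobenius norm. Take a step of size $4\lambda$ and consider a task input $x=\xi/(2\kappa)$. In the limit, the first $p$ preactivations are

$$\frac{\lambda}{2\kappa\sqrt m}\big(b-\mathbf 1+(y+\mathbf 1)\big)=\frac{\lambda}{2\kappa\sqrt m}(b+y),$$

exactly as in C.4.

First-layer neuron $m-1$ outputs zero on this input. Hence change 2 and the update to $W_2$ have no effect. Second-layer neuron $m-1$ has preactivation at most $(\lambda-1)/(2\kappa)\le0$, so it also outputs zero. The limiting network output is therefore $\frac\lambda{8\kappa}(G-\tau)$.

There are finitely many pairs $(y,x)$. For small enough $\omega$, the output is within $\delta\lambda/2$ of this limit on all of them. Theorem 2(b) then gives margin $\delta\lambda/2$ with probability at least $0.99-2^{-p}\ge0.98$. ∎
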